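# Separated Sampling: The Cost of Unbiased Diverse Decoding under Arbitrary Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic sampling draws $N$ sequences from a language model so that each has exactly the model's distribution and low-probability prefixes are not repeated. It gives no such guarantee for paraphrases, shared $n$-grams or nearby embeddings. We study the same guarantee for an arbitrary similarity relation, which need not be transitive. Suppose that every sequence is similar to at most $\lambda/N$ of the probability mass, for a known $\lambda<1$. We show how to produce $N$ pairwise dissimilar sequences, each with exactly the model's distribution. For $N$ large in terms of $\lambda$, the optimal expected number of decoded sequences, in the worst case over models and relations, is

$$N+\Theta\!\left(\frac{N\sqrt\lambda}{(1-\lambda)^2}\right).$$

The upper bound uses only independent samples and pairwise comparisons, while the lower bound allows access to logits. A variant with random output size needs no assumption on the model and is unbiased on every sequence that satisfies the mass condition. Finally, we prove that in the worst case, $N$ non-communicating workers that each decode $o(N)$ sequences gain asymptotically nothing over independent sampling, whatever codebook they share.

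## 1. Introduction

Large language models are often sampled many times on one prompt, to supply candidates for a reranker or rollouts for reinforcement learning. Such a batch should contain no near-duplicates, since each output is costly to evaluate. Each output should also follow the model's distribution, so that sample means are unbiased.

Arithmetic sampling (Vilnis et al., 2023) meets both requirements when a duplicate means a repeated prefix. It decodes a randomly shifted lattice through an arithmetic codebook, so a prefix of probability below about $1/N$ appears at most once. Two sequences with different first words can still say the same thing, however. Vilnis et al. close by asking for codes that reflect more of the geometry of the sequence space.

We take the geometry to be any symmetric similarity test on complete sequences. Examples include a threshold on edit distance or embedding distance, a shared long $n$-gram, or the verdict of a judge model. The *load* of a model is $N$ times the largest probability that a fresh sample is similar to a given sequence. Above load one, dissimilar unbiased samples need not exist, since a sequence of probability greater than $1/N$ must sometimes repeat. We obtain three results.

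- **The optimal cost (Theorem 1).** Given a bound $\lambda<1$ on the load, we produce exactly $N$ dissimilar, exactly unbiased samples from $O_\lambda(N)$ independent draws in expectation. There is no factor of $\log N$ and no dependence on sequence length, vocabulary or embedding dimension. For $N$ large in terms of $\lambda$, we determine the worst-case number of extra draws up to an absolute constant.
- **A sampler for every model (Theorem 2).** If the output size may be random, one batch and polynomial expected computation suffice. Inclusion probabilities are exact for every sequence whose own neighborhood satisfies the mass condition.
- **A limit on codebooks (Theorem 3).** Without communication, there are models on which each worker must decode $\Omega(N)$ sequences to remove even a constant fraction of the redundancy of independent sampling.

Thus a codebook alone cannot extend the guarantee of arithmetic sampling to general geometries. Comparing finished sequences can, and decoding within each batch remains embarrassingly parallel.

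## 2. Related Work

Three lines of work bear on this problem: diverse decoding, separated point configurations, and exact simulation.

Parashar et al. (2025) and Li et al. (2026) apply arithmetic sampling to multi-sample inference and test-time scaling. Sato (2026) orders the vocabulary so that similar tokens are adjacent. This preserves marginals and improves diversity empirically, but does not guarantee dissimilar outputs. Stochastic beam search (Kool et al., 2019) and determinantal beam search (Meister et al., 2021) change the marginals. PoolDPP (Prada-Corral et al., 2026) selects from an independent pool, as we do, but it approximates a determinantal process whose marginals generally differ from the model's.

The existence of a separated coupling below load one is known. For Euclidean distance it is due to Colombo, Di Marino and Stra (2019); see also Jex, Lewin and Madsen (2023). For finite graphs it is a fractional form of the theorem of Hajnal and Szemerédi (1970). These constructions use the entire distribution, whereas our question is how little of it one must see. We also use the second thinning rule of Matérn (1960), which retains the local minima of random labels.

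Exact simulation from an unknown distribution is the subject of Bernoulli factories (Keane and O'Brien, 1994; Huber, 2016). Factories are known for fixed-size subsets and other polytopes on a given finite ground set (Sampford, 1967; Niazadeh et al., 2021; Paes Leme and Schneider, 2022). We borrow the idea of reconciling sample sizes by averaging over subsamples from Nacu and Peres (2005) and Łatuszyński et al. (2011). The random choice of level follows Rhee and Glynn (2015). To our knowledge, no earlier work gives the sample complexity for general similarity relations.

## 3. Background

### 3.1 Similarity and load

Let $P$ be a distribution on a countable set of sequences. Let $\sim$ be a reflexive, symmetric relation on that set, and put $p(x)=P(\{y:y\sim x\})$. A collection is *separated* if no two of its members are similar. Logarithms are natural.

**Definition 1 (Exact separated sampler).** The *load* of $P$ is $N\sup_{x:P(x)>0}p(x)$. An *exact separated sampler* for $(N,\lambda)$ halts almost surely on every model of load at most $\lambda$, and returns a separated tuple $(X_1,\dots,X_N)$ in which every $X_i$ has law $P$.

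**Example.** Take three outcomes with probabilities $0.4,0.3,0.3$, and let similarity be equality. Drawing until two distinct outcomes appear includes the first with probability $0.4+0.6\cdot\frac47\approx0.743$. Exact marginals require $0.8$, so ordinary deduplication is biased.

### 3.2 Cost and pools

An algorithm may adaptively query next-token distributions at any prefixes. Its *cost* is the number of sequences needed to cover the queried prefixes, so an ancestral sample costs at most one. Comparisons and other computation are not charged.

Let $M^*(N,\lambda)$ be the supremum, over sequence spaces and relations, of the infimal worst-case expected cost of an exact separated sampler.

A *pool* is a list $\Pi=(x_1,\dots,x_m)$. We view it as a graph in which distinct indices $i,v$ are adjacent when $x_i\sim x_v$. We write $d_i$ for the degree and $\Gamma(i)$ for the closed neighborhood of $i$. Every function $f(i;\Pi)$ below is unchanged when $i$ and $\Pi$ are relabeled together. We write $\mathbb E_x f$ for the mean of $f(1;\Pi)$ when $x_1=x$ and the other entries are independent samples from $P$.

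## 4. Method

Our main result is the following.

**Theorem 1 (Optimal cost).** There is an absolute constant $C$ such that, for $0<\lambda<1$ and $N\ge\max\{2,\log(1/\lambda),(1-\lambda)^{-C}\}$,

$$\frac1C\,\frac{N\sqrt\lambda}{(1-\lambda)^2}\le M^*(N,\lambda)-N\le C\,\frac{N\sqrt\lambda}{(1-\lambda)^2}.$$

For every $N\ge2$,

$$M^*(N,\lambda)-N\le C\,\frac{(N+\log(1/\lambda))\sqrt\lambda}{(1-\lambda)^2}\log\frac2{1-\lambda}.$$

The upper bounds are attained with independent samples and pairwise comparisons alone, using at most two batches in expectation.

The idea is as follows. In a pool of $kN$ samples, each point should be selected with probability $1/k$. A point of degree $d$ can always be given probability $1/(d+1)$, so trouble arises when its degree fluctuates above $k$. We record the shortfall as a *debt* and repay it in a larger pool that is drawn more rarely. The expected debt depends on the unknown $p(x)$. The larger pool estimates it without bias by averaging over its own subpools.

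### 4.1 Constructing the ladder

Fix a target size $n$, a slack $0<\varepsilon\le1/2$ and a parameter $\kappa\ge8$. Put $\gamma=\varepsilon/8$ and $k=\lceil\kappa/\gamma^2\rceil$. For each *level* $j\ge0$, define

$$k_j=8^jk,\qquad m_j=k_jn,\qquad q_j=16^{1-2^j},$$

$$\theta_j=\gamma2^{-j},\qquad \tau_j=1-\varepsilon+4\theta_j,\qquad \eta_j=e^{-\kappa2^j}.$$

Level $j$ uses a pool of size $m_j$ and has budget $q_j$. Note that

$$\sum_jq_j<2,\qquad \sum_jq_j8^j<1.6,\qquad \eta_j\le q_{j+1}/16,\qquad \tfrac12\le\tau_j\le1-4\gamma.$$

We measure the crowding of a point by

$$F_j(d)=\exp\big(\theta_j(d-\tau_jk_j)\big),\qquad F_j^+=\max(1,F_j).$$

**Proposition 1 (Subsampling).** Suppose a point has degree $d$ in a pool of size $m_{j+1}$. Let $d'$ be its degree in a uniformly random subpool of size $m_j$ containing it. There are $\alpha_1,\alpha_2\in(0,1]$, not depending on $d$, such that

$$\mathbb E F_j(d')\le\eta_jF_{j+1}(d)^{\alpha_1},\qquad \mathbb E F_j(d')^2\le F_{j+1}(d)^{\alpha_2}.$$

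Moreover, if $np(x)\le1-\varepsilon$, then $\mathbb E_xF_j(d_1)\le\eta_j$ at level $j$.

*Proof.* Any $r$ given neighbors all survive with probability at most $8^{-r}$. Expanding binomially gives $\mathbb E(1+z)^{d'}\le e^{zd/8}$ for $z\ge0$.

Write $\theta=\theta_j$. For $\nu\in\{1,2\}$, take $z=\nu\theta+\nu^2\theta^2\ge e^{\nu\theta}-1$. Then

$$\mathbb E F_j(d')^\nu\le e^{(z/8)(d-\tau_{j+1}k_{j+1})}\,e^{k_j(z\tau_{j+1}-\nu\theta\tau_j)}.$$

Since $z/8\le\theta_{j+1}$, the first factor is $F_{j+1}(d)^{\alpha_\nu}$ with $\alpha_\nu\le1$. Since $\tau_j-\tau_{j+1}=2\theta$, the second exponent is at most $k_j\theta^2(\nu^2-2\nu)$. Finally, $k_j\theta^2\ge\kappa2^j$.

For the last claim, $d_1$ is binomial with mean at most $\tau_{j+1}k_j$. Thus $\mathbb E_xF_j(d_1)$ is bounded by the second factor with $\nu=1$. ∎

A point at level $j$ inherits a debt $e_j\ge0$, receives a weight $c_j$, and leaves a debt $u_j\ge0$. With $\varphi_j=\min(1,\gamma F_j/4)$, the rule is

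$$c_j=(1-\varphi_j(d))\big(q_j+\min(e_j,\gamma q_j)\big),\qquad u_j=q_j+e_j-c_j.\tag{1}$$

The next level inherits

$$e_{j+1}(i;\Pi)=\mathbb E\,u_j(i;\Pi'),\tag{2}$$

where $\Pi'$ is a uniformly random subpool of size $m_j$ containing $i$. Since $\mathbb E_xe_{j+1}=\mathbb E_xu_j$, the weights telescope:

$$\sum_{j\le J}\mathbb E_xc_j=\sum_{j\le J}q_j+\mathbb E_xe_0-\mathbb E_xu_J.\tag{3}$$

**Proposition 2 (The payment rule).**

1. If $e_j\le\frac12\gamma q_jF_j^+(d)$, then $u_j\le\gamma F_j(d)$.
2. We always have $(1-\varphi_j(d))(d+1)\le(1-3\gamma)k_j$.
3. If $\varphi_j(d)<1$, then $d+1\le\frac32k_j$. If also $\kappa\ge\log(4/\gamma)$, then $d+1\le(1-2\gamma)k_j$.

*Proof.* We have $u_j\le2\varphi_j+(e_j-\gamma q_j)_+$. Under the hypothesis of part 1, each term is at most $\gamma F_j/2$.

For the other parts, note that $\gamma\theta_jk_j\ge\kappa\ge8$ and $\gamma k_j\ge1$. Put $t=d/k_j-\tau_j$. The claims are immediate for $t\le0$. For $t>0$ we have $\gamma F_j/4\ge\gamma\theta_jk_jt/4\ge2t$. Hence

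$$(1-\varphi_j)\,d/k_j\le(1-2t)_+(\tau_j+t)\le\tau_j,$$

which gives part 2. If $\varphi_j<1$, then $t<1/2$ and $t<\gamma\log(4/\gamma)/\kappa$, which gives part 3. ∎

### 4.2 Sampling without bias

Take $n=N$, $\kappa=8$ and $e_0=0$. The weights then depend only on degrees, and (2) is a hypergeometric average.

> **Algorithm 1: Separated sampling with random output size**
>
> 1. Choose level $j$ with probability $q_j/\sum_lq_l$.
> 2. Draw $m_j$ independent sequences and compute their degrees.
> 3. Give each point an independent uniform label. Retain $i$ if its label is the smallest in $\Gamma(i)$.
> 4. Output each retained $x_i$ independently with probability $(d_i+1)c_j(d_i)/(q_jk_j)$.

**Theorem 2.** For every model, every relation and every $0<\varepsilon\le1/2$, Algorithm 1 draws one batch of expected size $O(N/\varepsilon^2)$ and outputs a separated set $S$. For every $x$,

$$\Pr(x\in S)\le NP(x),$$

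with equality whenever $Np(x)\le1-\varepsilon$. The expected number of comparisons and real arithmetic operations is polynomial in $N/\varepsilon$.

*Proof.* By Proposition 2(2), the probability in step 4 is at most $(1+\gamma)(1-3\gamma)<1$. Adjacent points cannot both be retained, so $S$ is separated. Point $i$ is output with probability $c_j(d_i)/(q_jk_j)$, and at most one copy of $x$ is output. Therefore

$$\Pr(x\in S)=NP(x)\,\frac{\sum_j\mathbb E_xc_j}{\sum_jq_j}\le NP(x)$$

by (3).

If $u_j\le\gamma F_j$, then Proposition 1 gives $e_{j+1}\le\gamma\eta_jF_{j+1}^+$. By Proposition 2(1) and induction, $u_j\le\gamma F_j$ for all $j$. When $Np(x)\le1-\varepsilon$, it follows that $\mathbb E_xu_j\le\gamma\eta_j\to0$, which gives equality.

The expected batch size is at most $1.6kN$. Level $j$ takes $O(m_j^2)$ operations, and $\sum_jq_j64^j<\infty$. ∎

### 4.3 Fixing the number of samples

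Conditioning Algorithm 1 on its output size would bring the bias back. Instead, we make every weight vector suitable for a fixed-size draw.

**Definition 2 (Balanced weights).** A nonzero vector $c\ge0$ on a pool, with total $|c|$, is *$n$-balanced* if some random separated set of exactly $n$ points has inclusion probabilities $y=nc/|c|$.

An $n$-balanced vector is $N$-balanced for all $N\le n$, by taking a uniform subset.

**Proposition 3 (Rounding).** The vector $c$ is $n$-balanced if either of the following holds throughout its support:

- **(A)** $y(\Gamma(i))\le1$.
- **(B)** $y_i(d_i+1)\le1-\gamma$ and $y(\Gamma(i))\le2$, where $0<\gamma<1$ and $n\ge640\gamma^{-3}$.

Part (A) is the fractional Hajnal–Szemerédi theorem. Part (B) tolerates overloaded neighborhoods, which is what removes the logarithm from the first bound in Theorem 1. Both are proved in Appendix A.

**Proposition 4 (From weights to samples).** Consider countably many levels, with pool sizes $m_j$ and weights $c_j$. Suppose each weight vector is zero or $N$-balanced, and $|c_j|\le b_j$ with $\sum_jb_j<\infty$. Suppose also that $\sum_j\mathbb E_xc_j=Q>0$ for all $x$ in the support of $P$. Then one can draw a separated $N$-tuple with exact marginals, without knowing $Q$. The expected number of samples is $\sum_jb_j/Q$, and the expected number of batches is $W/Q$, where $W=\sum_jb_j/m_j$.

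*Proof.* Choose level $j$ with probability $b_j/(m_jW)$, draw a pool, and accept it with probability $|c_j|/b_j$. On acceptance, output a set as in Definition 2, in uniformly random order. Otherwise start afresh.

The probability that one trial accepts and places $x$ in a given position is

$$\sum_j\frac1{m_jW}\,\mathbb E\sum_ic_j(i)\mathbf 1\{x_i=x\}=\frac{QP(x)}W.$$

So the marginals are exact, and the number of trials has mean $W/Q$. One trial uses $\sum_jb_j/W$ samples in expectation, and Wald's identity gives the total. ∎

Call a level-$j$ pool *regular* if the average of $F_j(d_i)$ over its points is at most one. The *fixed-size ladder* uses (1) on regular pools. On other pools it sets $c_j=0$ and $u_j=q_j+e_j$. Debts are inherited by (2), so (3) still holds. We allow an initial debt for use in Section 4.4.

**Proposition 5 (The fixed-size ladder).** Suppose $np(x)\le1-\varepsilon$ on the support of $P$. Let $0\le e_0\le\Lambda$, with $e_0\le\frac12\gamma F_0^+$ on regular pools. Assume one of the following:

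- **(a)** $\kappa=\log(512(\Lambda+2)/\gamma)$.
- **(b)** $\kappa=8$, $\Lambda=0$ and $n\ge\varepsilon^{-C_0}$, for a sufficiently large absolute constant $C_0$.

Then each $c_j$ is zero or $n$-balanced, $|c_j|\le(1+\gamma)q_jm_j$, and on the support of $P$,

$$\sum_j\mathbb E_xc_j=\sum_jq_j+\mathbb E_xe_0.$$

The proof is in Appendix B. Apply it with $n=N$, $\Lambda=0$ and $\varepsilon=\min(1/2,1-\lambda)$. Proposition 4 then uses at most $2kN$ samples and $1+\gamma$ batches in expectation. Hence

$$M^*(N,\lambda)=\begin{cases}O(N\varepsilon^{-2}\log(1/\varepsilon))&\text{for all }N,\\ O(N\varepsilon^{-2})&\text{for }N\ge\varepsilon^{-C_0}.\end{cases}\tag{4}$$

### 4.4 Small loads

When $\lambda$ is small, almost every independent sample is usable. We can draw slightly more than $N$ samples and keep isolated points, leaving a debt of order $\lambda$ per point. A pool of size $N/\sqrt\lambda$ already contains enough similar pairs to repay that debt. It is needed with probability of order $\lambda$, which explains the square root in Theorem 1.

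**Proposition 6.** There is an absolute constant $\lambda_0>0$ such that, for $\lambda\le\lambda_0$ and all $N\ge2$, an exact separated sampler exists that uses

$$N+O\big(\sqrt\lambda\,(N+\log(1/\lambda))\big)$$

independent samples and at most two batches in expectation.

The proof is in Appendix C.

### 4.5 Optimality

One family of models gives all our lower bounds.

**Definition 3 (Hashed models).** Take $Z$ seed tokens, $K$ further label tokens, and a map $h:[Z]\to[K]$. The model $P_h$ emits a uniform seed $z$, then $h(z)$, and then repeats its last token. Its behavior after a first token that is not a seed does not depend on $h$. Two sequences are similar if they share a bigram.

On the support of $P_h$, similarity means having the same label. The load is $N$ times the largest label frequency. The logits along one sequence reveal at most one value of $h$.

**Proposition 7 (Lower bounds).** For $N\ge2$ and $0<\lambda<1$,

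$$M^*(N,\lambda)\ge\frac N{(1-\lambda+\lambda/N)^2}.$$

If $\lambda\le1/2$, then also $M^*(N,\lambda)\ge N+N\sqrt\lambda/34$.

The proof is in Appendix D.

*Proof of Theorem 1.* The upper bounds follow from Proposition 6 for $\lambda\le\lambda_0$, from the first line of (4) for $\lambda_0<\lambda\le1/2$, and from both lines of (4) for $\lambda>1/2$.

For $\lambda\le1/2$, the lower bound is the second part of Proposition 7. For $\lambda>1/2$ and $N\ge1/(1-\lambda)$, put $t=1-\lambda+\lambda/N$. Then $t\le\min\{3/4,2(1-\lambda)\}$, so $t^{-2}-1\ge\frac7{64}(1-\lambda)^{-2}$. ∎

## 5. Parallelization Properties

Our samplers compare sequences after decoding them. We now show that this step cannot be replaced by a codebook.

Consider $N$ workers who know the similarity relation and share unlimited randomness, but do not communicate. Each adaptively decodes at most $r$ sequences, with access to logits, and outputs one of them that has positive probability. We do not require exact marginals. The case $r=1$ covers every code, of any dimension, that is decoded in one autoregressive pass.

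**Theorem 3 (No communication).** Let $K\ge2$, and let $h:[Z]\to[K]$ be uniformly random. On $P_h$, the expected number of distinct labels output by any such scheme is at most

$$K\big[1-(1-1/K)^{\beta N}\big],\qquad \beta=(1-1/K)^{-(r-1)}.\tag{5}$$

Consequently, fix $\lambda\in(0,1)$ and $\rho\ge0$, let $N\to\infty$, and suppose $r\le(\rho+o(1))N$. For suitable $Z$ and $K$, every scheme has a hashed model of load at most $\lambda$ on which its expected number of distinct labels is at most

$$\left(\frac{1-\exp(-\lambda e^{\lambda\rho})}{\lambda}+o(1)\right)N.\tag{6}$$

For $\rho=0$, independent sampling attains this value on the same model. For $\rho\le1/2$, the leading coefficient is strictly less than one.

*Proof.* Fix a label $a$. Generate $h$ from independent Bernoulli$(1/K)$ bits $\xi_z$ and independent uniform labels $g(z)\ne a$. Set $h(z)=a$ if $\xi_z=1$, and $h(z)=g(z)$ otherwise. Condition on $g$ and on all the workers' randomness. Each worker is now a decision tree of depth at most $r$ in the bits $\xi_z$.

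Consider the leaves $L$, over all these trees, at which label $a$ is output. Let $O_L$ be the set of bits read as one on the path to $L$. It is nonempty, because it contains the output's seed. At most $r-1$ bits are read as zero, so $K^{-|O_L|}\le\beta\Pr(L)$.

If no set $O_L$ consists entirely of ones, then $a$ is missed. Decreasing events under a product measure are positively correlated (Harris, 1960). Also, convexity gives $1-t\ge(1-1/K)^{Kt}$ for $0\le t\le1/K$. Thus

$$\Pr(a\text{ is missed})\ge\prod_L(1-K^{-|O_L|})\ge(1-1/K)^{\beta K\sum_L\Pr(L)}.$$

The sum is the conditional expected number of workers that output $a$. Averaged over the conditioning and over $a$, it equals $N/K$. Jensen's inequality now gives (5).

Take $K=\lfloor N/\lambda\rfloor+1$. Choose $Z$ so large that, with probability $1-o(1)$, the load is at most $\lambda$ and all label frequencies are $(1+o(1))/K$. Since $\beta\le e^{\lambda\rho}+o(1)$, some such $h$ satisfies (6). On this model, independent sampling gives $((1-e^{-\lambda})/\lambda+o(1))N$ labels. Finally, comparing power series gives $\lambda e^{\lambda/2}<-\log(1-\lambda)$, which proves the last claim. ∎

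## 6. Conclusion and Future Work

Given a known load bound below one, exact marginals and guaranteed diversity can be achieved together for any similarity relation. For large $N$, the optimal worst-case relative overhead is $\Theta(\sqrt\lambda/(1-\lambda)^2)$. Without communication, even $N/2$ decoded sequences per worker do not suffice.

Several questions remain. Our constants are large, and we report no experiments. Algorithm 1 runs in expected polynomial time, but for the fixed-size samplers we bound only the number of model samples. We also make no claim about the variance of the resulting estimators. Finally, Theorem 3 is a worst-case statement, and it would be useful to identify properties of trained models under which codebooks do improve semantic diversity.

# Appendix

## A. Rounding

*Proof of Proposition 3.* Restrict the graph to the support of $y$, which preserves both hypotheses. We must show that $y$ lies in the convex hull of the indicators of separated $n$-sets. By the separating hyperplane theorem, it suffices to find, for each real vector $a$, such a set $S$ with $a(S)\ge a\cdot y$.

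**Part (A).** Lay the weights $y_i$ along $[0,n)$ in decreasing order of $a_i$. Let $a^*$ be the resulting right-continuous step function, so that $\int_0^na^*=a\cdot y$.

Repeatedly select a remaining point with the largest $a_i$ and delete its closed neighborhood. After $t<n$ selections, the deleted weight is at most $t$. The points with $a_i\ge a^*(t)$ have weight greater than $t$, so one of them remains. The first $n$ selections therefore have total value at least $\sum_{t=0}^{n-1}a^*(t)\ge a\cdot y$.

**Part (B).** Subtract a constant from $a$ so that $a\cdot y=0$. Put $y_i'=(1+\gamma)y_i$ if $a_i>0$, and $y_i'=(1+\gamma/2)y_i$ otherwise. Then

$$y_i'(d_i+1)\le1,\qquad y'(\Gamma(i))\le4,\qquad |y'|\le2n.$$

Assign independent uniform labels, and keep each local minimum $i$ independently with probability $y_i'(d_i+1)$. The resulting set $T$ is separated and has inclusion probabilities $y'$.

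Adjacent points have negatively correlated indicators. For distinct nonadjacent $i,v$, write $g_i=|\Gamma(i)|$ and $g_{iv}=|\Gamma(i)\cap\Gamma(v)|$. If both are local minima, one of them has the smallest label in $\Gamma(i)\cup\Gamma(v)$. So both are local minima with probability $(1/g_i+1/g_v)/(g_i+g_v-g_{iv})$, and

$$\operatorname{Cov}(\mathbf 1_{i\in T},\mathbf 1_{v\in T})=\frac{y_i'y_v'g_{iv}}{g_i+g_v-g_{iv}}\le\frac{y_i'y_v'g_{iv}}{g_i}.$$

Moreover, $\sum_vy_v'g_{iv}=\sum_{z\in\Gamma(i)}y'(\Gamma(z))\le4g_i$. Hence $\operatorname{Var}|T\cap A|\le5|y'|\le10n$ for every set $A$.

The mean of $|T\setminus\Gamma(i)|$ is at least $(1+\gamma/2)n-4\ge n+\gamma n/4$. Chebyshev's inequality gives

$$\Pr(|T\setminus\Gamma(i)|<n)\le\frac{160}{\gamma^2n}\le\frac\gamma4.$$

This count does not depend on the label or coin of $i$, and it is nondecreasing in the labels of the neighbors of $i$. Given the label of $i$, conditioning on $i\in T$ only raises those labels stochastically. Thus $\Pr(|T|<n\mid i\in T)\le\gamma/4$.

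Since $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$, treating positive and nonpositive $a_i$ separately gives

$$\mathbb E\big[a(T)\mathbf 1\{|T|\ge n\}\big]\ge(1+\gamma/2)\,a\cdot y=0.$$

So some outcome has $|T|\ge n$ and $a(T)\ge0$. Its $n$ points of largest value form the required set. ∎

## B. The fixed-size ladder

*Proof of Proposition 5.* The bound on $|c_j|$ is immediate from (1).

**Balance.** In a regular pool, the average of $\varphi_j$ is at most $\gamma/4$. Hence $|c_j|\ge(1-\gamma/4)q_jm_j$, and

$$y_i\le(1+2\gamma)(1-\varphi_j(d_i))/k_j.$$

In case (a), Proposition 2(3) gives $y(\Gamma(i))\le(1-2\gamma)(1+2\gamma)\le1$ on the support, so Proposition 3(A) applies. In case (b), Proposition 2 gives $y_i(d_i+1)\le(1+2\gamma)(1-3\gamma)\le1-\gamma$ and $y(\Gamma(i))\le\frac32(1+2\gamma)\le2$. So Proposition 3(B) applies.

**Regularity passes to subpools.** Let $\Pi$ be regular at level $j+1$, and let $\Pi'$ be a uniform subpool of size $m_j$. We claim that

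$$\Pr(\Pi'\text{ is irregular})\le\frac{\gamma q_{j+1}}{32(\Lambda+2)}.\tag{7}$$

Average Proposition 1 over the points of $\Pi$ and apply Jensen's inequality. This gives

$$\mathbb E\operatorname{avg}_{\Pi'}F_j\le\eta_j,\qquad \mathbb E\operatorname{avg}_{\Pi'}F_j^2\le1.\tag{8}$$

By Markov's inequality, the left side of (7) is at most $\eta_j$. Since $q_{j+1}=16\cdot256^{-2^j}$, this proves (7) in case (a). It also proves it in case (b) when $2^j\ge\log(1/\gamma)$, because then $(256e^{-8})^{2^j}\le\gamma^2\le\gamma/4$.

Now consider case (b) with $2^j<\log(1/\gamma)$. Here $q_{j+1}\ge\gamma^6$, and both $k_{j+1}$ and $1/\theta_{j+1}$ are at most fixed powers of $1/\gamma$. Set $L=256\gamma^{-7}$. By (8),

$$\Pr\big(\operatorname{avg}_{\Pi'}(F_j-L)_+>1/2\big)\le2/L=\gamma^7/128.$$

Let $Y$ be the sum of $\min(F_j,L)$ over $\Pi'$, so that $\mathbb EY\le m_j/4$. Regularity bounds every degree in $\Pi$ by

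$$\Delta=k_{j+1}+\theta_{j+1}^{-1}\log m_{j+1}.$$

Exchanging one point of $\Pi'$ changes $Y$ by at most $L(2\Delta+1)$. Reveal the points of $\Pi'$ one at a time. The completions following two possible reveals can be coupled to differ by at most one exchange, so the Doob martingale has increments bounded by the same quantity. Azuma's inequality gives

$$\Pr(Y>m_j/2)\le\exp\left(-\frac{m_j}{32L^2(2\Delta+1)^2}\right).$$

We have $m_j\ge n$ and $L\Delta\le\gamma^{-O(1)}\log n$. So this probability is at most $\gamma^7/128$ when $n\ge\varepsilon^{-C_0}$. Adding the two bounds proves (7).

**The debt vanishes.** On every pool, $u_j\le\Lambda+\sum_lq_l\le\Lambda+2$. We show by induction that on regular pools,

$$e_j\le\tfrac12\gamma q_jF_j^+\qquad\text{and}\qquad u_j\le\gamma F_j.$$

The second inequality follows from the first by Proposition 2(1), and the first is assumed for $j=0$. Conditioning on $i\in\Pi'$ multiplies the bound (7) by at most eight. So on a regular pool at level $j+1$, Proposition 1 gives

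$$e_{j+1}\le\gamma\eta_jF_{j+1}^++\gamma q_{j+1}/4\le\tfrac12\gamma q_{j+1}F_{j+1}^+.$$

An independent pool is irregular with probability at most $\eta_j$, by Proposition 1 and Markov's inequality. Thus $\mathbb Eu_j\le(\Lambda+3)\eta_j$. For $P(x)>0$ we obtain $\mathbb E_xu_j\le\mathbb Eu_j/P(x)\to0$, and (3) completes the proof. ∎

## C. Small loads

*Proof of Proposition 6.* Write $\ell=\log(1/\lambda)$. All implied constants are absolute, and $\lambda$ is sufficiently small. We place two levels, $A$ and $B$, below a fixed-size ladder.

**Level A.** Let $m_A=N+\lfloor\sqrt\lambda N\rfloor\le2N$. Let $H(i)$ indicate that the pool with $i$ deleted has at least $N-1$ isolated points. Put

$$c_A(i)=H(i)\mathbf 1\{d_i=0\},\qquad u_A(i)=H(i)\mathbf 1\{d_i>0\}.$$

If the pool has at least $N$ isolated points, $c_A$ is their indicator. Otherwise $c_A=0$. So $c_A$ is zero or $N$-balanced, and $|c_A|\le m_A$.

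The quantity $\bar H=\mathbb E_xH$ does not depend on $x$. If $H=0$, more than $\sqrt\lambda N$ points of the reduced pool are not isolated. The expected number of such points is at most $m_A^2\lambda/N\le4\lambda N$. Hence $\bar H\ge1-4\sqrt\lambda$.

**Level B.** Let $m_B=\lceil N/\sqrt\lambda\rceil$, and obtain $e_B$ from $u_A$ by averaging over subpools as in (2). Then $e_B(i)\le\min(1,2\sqrt\lambda\,d_i)$. For an absolute constant $C_1$ chosen below, put

$$q=252\lambda,\qquad t=\lceil C_1(N+\ell)\rceil,\qquad E_{\max}=N+12t.$$

Set $c_B(i)=q+e_B(i)$ if $d_i\le6$ and the pool has at most $E_{\max}$ edges. Otherwise set $c_B(i)=0$. Let $u_B=q+e_B-c_B\le2$.

If $c_B\ne0$, at least half of the points are isolated, since $E_{\max}\le m_B/4$. Thus $|c_B|\ge qm_B/2\ge126\sqrt\lambda N$. The closed neighborhood of a point in the support has weight at most $7(q+12\sqrt\lambda)\le126\sqrt\lambda$. By Proposition 3(A), $c_B$ is $N$-balanced. Also,

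$$|c_B|\le qm_B+4\sqrt\lambda E_{\max}=O(\sqrt\lambda(N+\ell)).$$

**The remaining levels.** Use Proposition 5(a) with $n=\lfloor N/(2\lambda)\rfloor$, $\varepsilon=1/2$ and $\Lambda=2\lambda^{-2}$. Then $k=O(\ell)$. Define

$$e_0(i;\Pi)=\lambda^{-2}\,\mathbb E[u_B(i;\Pi')\mid i\in\Pi'],$$

where $\Pi'$ is a uniform subpool of size $m_B$. Clearly $e_0\le\Lambda$. We must check that $e_0\le\frac12\gamma F_0^+$ when $\Pi$ is regular.

Put $\rho=m_B/m_0$, so that $\rho k=O(\sqrt\lambda)$ and $1/\rho=O(\ell/\sqrt\lambda)$. Since $d\le k(1+\log F_0^+(d))$, we have

$$(\rho d)^r=O(\lambda^{r/2})F_0^+(d)\qquad(r=1,7).\tag{9}$$

The average of $F_0^+$ over $\Pi$ is at most two. Write $d'$ for degrees in $\Pi'$. A union bound gives

$$\Pr(d_i'>6\mid i\in\Pi')\le(\rho d_i)^7=O(\lambda^{7/2})F_0^+(d_i).$$

To control the number of edges in $\Pi'$, we split them into two kinds.

First consider the edges that meet a point with $d'>6$. Since $d'\mathbf 1\{d'>6\}\le7\binom{d'}7$, their expected number is at most $\rho\sum_v(\rho d_v)^7=O(N\lambda^3)$. So there are more than $N$ of them with probability $O(\lambda^3)$.

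The other edges form a graph of maximum degree six. If there are more than $12t$ of them, they contain a matching of size $t$. Let $\mu$ be $\rho^2$ times the number of edges of $\Pi$. By (9), $\mu=O(N)$. The probability that $\Pi'$ contains a matching of size $t$ is at most

$$\mu^t/t!\le(e\mu/t)^t\le\lambda^3,$$

provided $C_1$ is large enough.

Thus $\Pi'$ has more than $E_{\max}$ edges with probability $O(\lambda^3)$. Given $i\in\Pi'$, this probability is at most $O(\lambda^3/\rho)=O(\ell\lambda^{5/2})$. It follows that $e_0=O(\ell\sqrt\lambda)F_0^+$, as required.

**Combining the levels.** Apply Proposition 4 to $c_A$, $c_B$ and the weights $\lambda^2c_j$ for $j\ge0$. The debts telescope, leaving

$$Q=\bar H+q+\lambda^2\sum_jq_j\ge1-4\sqrt\lambda,$$

which does not depend on $x$. The bounds on the total weights sum to

$$m_A+O(\sqrt\lambda(N+\ell))+O(\lambda^2kn)=N+O(\sqrt\lambda(N+\ell)).$$

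Dividing by $Q$ gives the claimed cost. The expected number of batches is $(1+O(\lambda\ell))/Q\le2$. ∎

## D. Lower bounds

*Proof of Proposition 7.* Fix $b>M^*(N,\lambda)$ and an integer $K>N/\lambda$.

**Removing access to logits.** We first construct an algorithm that receives independent draws from any distribution $\pi$ on $[K]$ with $\max_a\pi_a<\lambda/N$. It stops after $M$ draws and returns an $N$-set $S$, with

$$\Pr_\pi(a\in S)=N\pi_a,\qquad \mathbb E_\pi M\le b.\tag{10}$$

For each $Z$, take an exact separated sampler of cost at most $b$ for the space in Definition 3. Answer each newly queried seed with a fresh draw from $\pi$. This simulates $P_h$ for a table $h$ with independent entries.

Let $\alpha_Z(\sigma,S)$ be the probability that the sampler, given the finite string of answers $\sigma$, stops after exactly those answers with label set $S$. It does not depend on $\pi$. By diagonalization, $\alpha_Z$ converges pointwise along a subsequence to some $\alpha$. The sum of $\alpha$ over all outputs and all prefixes of any string is at most one. So $\alpha$ defines a randomized stopping and output rule.

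For each permitted $\pi$, the table $h$ has load at most $\lambda$ with probability $1-o(1)$. The simulated sampler therefore stops within $t$ draws with probability at least $1-b/t-o(1)$. Hence the limiting rule stops almost surely, and the laws of $(\sigma,S)$ converge in total variation.

Each label frequency has mean $\pi_a$, which gives the first part of (10). Passing to the limit in $\mathbb E\min(M,t)\le b+o(1)$, and then letting $t\to\infty$, gives the second.

**Tilting one label.** From now on, expectations refer to the uniform distribution on $[K]$. Fix a label $a$, and let $\pi_u$ give it relative weight $e^u$. Put

$$\psi(u)=\log\frac{K-1+e^u}K,$$

so that $\pi_u(a)=\psi'(u)=e^{u-\psi(u)}/K$. If $a$ is drawn $D_a$ times, the likelihood ratio of the stopped transcript is $\exp(uD_a-M\psi(u))$.

**The first bound.** Take $K=\lfloor N/\lambda\rfloor+1$, so that (10) holds for $\pi_u$ when $|u|$ is small. Let $f(u)=1-N\psi'(u)$ be the probability that $a\notin S$. By Jensen's inequality,

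$$\log\frac{f(u)}{f(0)}\ge u\,\mathbb E[D_a\mid a\notin S]-\psi(u)\,\mathbb E[M\mid a\notin S].$$

Add the inequalities for $u$ and $-u$, divide by $u^2$, and let $u\to0$. With $w=1/K$, we have $\psi''(0)=w(1-w)$ and $\psi'''(0)=w(1-w)(1-2w)$. Therefore

$$\mathbb E[M\mid a\notin S]\ge-\frac{(\log f)''(0)}{\psi''(0)}=\frac{N(1-2w+Nw^2)}{(1-Nw)^2}\ge N\left(\frac{K-1}{K-N}\right)^2.$$

Every run excludes exactly $K-N$ labels, and each label is excluded with probability $1-N/K$. So the average of the left side over $a$ is $\mathbb EM$. The right side is decreasing in $K$, and $K\le N/\lambda+1$. This gives $b\ge N/(1-\lambda+\lambda/N)^2$.

**The second bound.** Let $\lambda\le1/2$ and take $K=\lceil N/\lambda\rceil+1$. Now (10) holds for $\pi_u$ for all $u\le0$, and it reads

$$\mathbb E\big[e^{u(D_a-1)-(M-1)\psi(u)}\,\big|\,a\in S\big]=1.$$

Let $u\to-\infty$ and apply Fatou's lemma. First, $D_a\ge1$ almost surely on $\{a\in S\}$. This holds for every $a$, so $M\ge N$. Second,

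$$\Pr(D_a=1\mid a\in S)\le(1-1/K)^{N-1}.$$

Let $R$ count the output labels that were drawn at least twice, and put $v=(N-1)/K\le1/2$. Summing over $a$ gives

$$\mathbb ER\ge N(1-e^{-v})\ge\tfrac34Nv.$$

We now bound $R$ from above. Given the past, draw number $t$ repeats an earlier label with probability at most $(t-1)/K$. Put $\delta=\mathbb E(M-N)$ and $s=\sqrt{NK}\ge N$. The first $N$ draws contribute at most $Nv/2$ repeats in expectation. Later draws up to time $N+s$ contribute at most $\delta(N+s)/K$. A longer run has probability at most $\delta/s$, and $R\le N$ always. Hence

$$\mathbb ER\le\frac{Nv}2+\delta\left(\frac{2s}K+\frac Ns\right)=\frac{Nv}2+3\delta\sqrt{N/K}.$$

Comparing the two bounds, and using $K\le2N/\lambda$ and $N\ge2$, we obtain

$$b-N\ge\delta\ge\frac{N-1}{12}\sqrt{N/K}\ge\frac{N\sqrt\lambda}{34}.$$

Letting $b$ decrease to $M^*(N,\lambda)$ proves both bounds. ∎
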